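# Demiclosedness, Hybrid Projections and the Nonlinear Ergodic Theorem beyond Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a weakly compact convex subset of a weakly uniformly rotund Banach space that has the weak Banach–Saks property or is fully 2-convex. We prove Browder's demiclosedness principle for nonexpansive self-mappings of $C$, and we show that every weak cluster point of their Cesàro means is a fixed point. For finitely many continuous pseudocontractions of $C$ with a common fixed point, the convex-hull projection algorithm then converges weakly to the nearest such point, and strongly under the Kadec–Klee property. If the norm is also Fréchet differentiable, the nonlinear mean ergodic theorem and Reich's theorem on the Mann iteration hold. On every separable reflexive space, a residual set of equivalent norms satisfies all these hypotheses. A renorming of $\ell_2$ shows that weak uniform rotundity cannot be omitted.

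## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$ and normalized duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:C\to C$. The mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $C$. It is a *pseudocontraction* if for all $x,y\in C$ some $j\in J(x-y)$ satisfies
$$\langle Tx-Ty,j\rangle\le\|x-y\|^2. \tag{1.1}$$
Nonexpansive mappings and $\lambda$-strict pseudocontractions are continuous pseudocontractions.

In 1968, Browder [2] proved the *demiclosedness principle* for nonexpansive mappings in uniformly convex spaces:
$$x_n\rightharpoonup b,\quad \|x_n-Tx_n\|\to0\quad\Longrightarrow\quad Tb=b. \tag{1.2}$$
It also holds under Opial's condition [3] and in certain product spaces [4].

Baillon [5] showed that in Hilbert space the Cesàro means
$$A_nx=\frac1n\sum_{k=0}^{n-1}T^kx \tag{1.3}$$
of a bounded nonexpansive orbit converge weakly to a fixed point. Bruck [6] and Reich [7] extended this to uniformly convex spaces with Fréchet differentiable norm. In the same spaces Reich [7] proved weak convergence of the Mann iteration
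$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \alpha_n\in[0,1],\quad \sum_n\alpha_n(1-\alpha_n)=\infty . \tag{1.4}$$
Hirano [8] and García Falset, Kaczor, Kuczumow and Reich [9] replaced differentiability by other conditions, while keeping uniform convexity.

In 2008, Matsushita and Takahashi [10] obtained strong convergence by projecting onto convex hulls of approximate fixed points. Our starting point is the paper [1], which studies the following version for a finite family:
$$\begin{aligned}
x_0&=x\in C,\qquad y_n=\sum_{i=1}^N\alpha_{n,i}T_ix_n,\\
C_n&=\overline{\mathrm{co}}\Big\{z\in C:\sum_{i=1}^N\|z-T_iz\|\le t_n\|x_n-y_n\|\Big\},\qquad x_{n+1}=P_{C_n}x .
\end{aligned} \tag{1.5}$$
Here $\alpha_{n,i}\ge0$, $\sum_i\alpha_{n,i}=1$, $0<t_n\to0$, and $P$ denotes the metric projection. That paper treats $\lambda_i$-strict pseudocontractions in uniformly convex and 2-uniformly smooth spaces. Its main tool is Bruck's theorem [11] that, on bounded sets, convex combinations of approximate fixed points are approximate fixed points.

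Existence of fixed points needs much less than uniform convexity, and it has recently been announced for all reflexive spaces [12]. For the convergence theory, the general results known to us rely on uniform convexity, an Opial-type condition, or norm compactness.

In this paper we develop that theory under *weak* uniform rotundity, together with either the weak Banach–Saks property or full 2-convexity. This covers every weakly uniformly rotund superreflexive space, every strictly convex reflexive Orlicz space on $[0,1]$, and a generic norm on any separable reflexive space.

Bruck's argument does not carry over directly. His two-point estimate survives only in the weak topology, whereas repeating it requires control in norm. We recover the missing norm information from a minimality argument.

## 2. Preliminaries

For $x,y\in E$ put
$$\Delta(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\big\|\tfrac12(x+y)\big\|^2\ \ge\ \tfrac14(\|x\|-\|y\|)^2 .$$
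The space $E$ is *weakly uniformly rotund* (WUR) if $x_n-y_n\rightharpoonup0$ for all bounded sequences with $\Delta(x_n,y_n)\to0$. It is *fully 2-convex* (2R) if every bounded sequence with $\lim_{n,m\to\infty}\Delta(x_n,x_m)=0$ converges. By the inequality above, it suffices to test both properties on the unit sphere.

Each property implies strict convexity. Moreover, 2R implies the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ give $x_n\to x$.

The space has the *weak Banach–Saks property* if every weakly convergent sequence has a subsequence whose arithmetic means converge in norm. This property is preserved by renorming. All superreflexive spaces and $c_0$ have it.

Our standing hypothesis, which every uniformly convex space satisfies, is the following.

> **(H)** $E$ is WUR, and either (a) $E$ has the weak Banach–Saks property, or (b) $E$ is 2R.

A *mean* on $C$ is a positive linear functional $\mu$ on the bounded real functions on $C$ with $\mu(1)=1$. The means form a compact set under pointwise convergence. The multiplicative means form a closed subset. We identify them with the ultrafilters $p$ on $C$ by writing $p(h)=\lim_{x\to p}h(x)$. For ultrafilters $q,p$ and $t\in(0,1)$, the formula
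$$(q*_tp)(h)=\lim_{x\to q}\lim_{y\to p}h\big((1-t)x+ty\big) \tag{2.1}$$
defines another ultrafilter.

When $C$ is bounded, $D$ denotes its diameter. For a nonexpansive $T:C\to C$ we put
$$r(x)=\|x-Tx\|,\qquad G=\tfrac12(I+T).$$
Then $r\circ T\le r$, $r\circ G\le r$ and $\|G^kx-x\|\le k\,r(x)$.

**Lemma 2.1** (see [13]). *If $C$ is bounded and $T:C\to C$ is nonexpansive, the iteration (1.4) satisfies*
$$r(x_n)\le D\Big(\pi\sum_{k<n}\alpha_k(1-\alpha_k)\Big)^{-1/2}.$$
*In particular, $r\circ G^k\to0$ uniformly on $C$.*

**Lemma 2.2** (cf. [14, 15]). *Let $E$ be strictly convex, and let $T_1,\dots,T_N:C\to C$ be continuous pseudocontractions with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. There is a nonexpansive $R:C\to C$ with $F(R)=\mathcal F$ and $\|z-Rz\|\le\sum_i\|z-T_iz\|$ for all $z\in C$.*

*Proof.* By [14], for each $z\in C$ the equation $2u-T_iu=z$ has a unique solution $u=R_iz\in C$. Condition (1.1) gives
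$$\|u-v\|\le\|(2u-T_iu)-(2v-T_iv)\|.$$
Hence $R_i$ is nonexpansive and $\|z-R_iz\|\le\|z-T_iz\|$. Clearly $F(R_i)=F(T_i)$.

Put $R=\frac1N\sum_iR_i$. If $Rz=z$ and $f\in\mathcal F$, then $z-f$ is the average of the vectors $R_iz-f$, whose norms are at most $\|z-f\|$. Strict convexity gives $R_iz=z$ for all $i$. ∎

**Lemma 2.3** (see [16]). *Every separable reflexive Banach space has an equivalent 2R norm.*

The next lemma is the usual extraction of a spreading model from an ultrafilter.

**Lemma 2.4.** *Let $p$ be an ultrafilter on $C$. For $j\ge1$ let $H_j:C^{m_j}\to\mathbb R$ be bounded, and put $L_j=\lim_{x_1\to p}\cdots\lim_{x_{m_j}\to p}H_j(x_1,\dots,x_{m_j})$. There is a sequence $\{y_n\}\subset C$ such that*
$$|H_j(y_{n_1},\dots,y_{n_{m_j}})-L_j|\le2^{1-n_1}\qquad(j\le n_1<\dots<n_{m_j}).$$

*Proof.* Let $H_j^i(x_1,\dots,x_i)$ be the result of taking the last $m_j-i$ limits. Choose $y_n$ recursively so that
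$$|H_j^{i+1}(y_{n_1},\dots,y_{n_i},y_n)-H_j^i(y_{n_1},\dots,y_{n_i})|\le2^{-n}$$
for $j\le n$, $0\le i<m_j$ and $n_1<\dots<n_i<n$. These are finitely many conditions, and each holds on a member of $p$. Summing over $i$ gives the estimate. ∎

## 3. Main Results

We begin with a weak form of Bruck's two-point inequality [6].

**Lemma 3.1.** *Let $E$ be WUR and $C$ bounded. Given $g\in E^*$, $t\in(0,1)$ and $\varepsilon>0$, there is $K>0$ such that*
$$\big|g\big(S((1-t)u+tv)-(1-t)Su-tSv\big)\big|\le\varepsilon+K\big(\|u-v\|-\|Su-Sv\|\big) \tag{3.1}$$
*for every nonexpansive $S:C\to C$ and all $u,v\in C$.*

*Proof.* Suppose that $S_n,u_n,v_n$ violate (3.1) with $K=n$. The left side is bounded. After passing to a subsequence, $\|u_n-v_n\|$ and $\|S_nu_n-S_nv_n\|$ therefore have a common limit $d$. Put
$$w_n=S_n((1-t)u_n+tv_n),\qquad a_n=\frac{w_n-S_nu_n}{t},\qquad b_n=\frac{S_nv_n-w_n}{1-t}.$$
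Then $\|a_n\|,\|b_n\|\le\|u_n-v_n\|$ and $\|ta_n+(1-t)b_n\|\to d$. Norming functionals of $ta_n+(1-t)b_n$ show that $\|a_n\|$, $\|b_n\|$ and $\|(a_n+b_n)/2\|$ all tend to $d$. Hence
$$w_n-(1-t)S_nu_n-tS_nv_n=t(1-t)(a_n-b_n)\rightharpoonup0 .$$
This is impossible, since the left side of (3.1) exceeds $\varepsilon$ for every $n$. ∎

**Theorem 3.2.** *Let $E$ satisfy (H), let $C$ be weakly compact and convex, and let $T:C\to C$ be nonexpansive. If $x_n\in C$, $x_n\rightharpoonup b$ and $\|x_n-Tx_n\|\to0$, then $Tb=b$.*

*Proof.* (I) *Choice of a minimal ultrafilter.* Let $\mathcal A$ be the set of ultrafilters $q$ on $C$ with
$$q(r)=0,\qquad q(g)=g(b)\quad(g\in E^*).$$
It is compact, and the sequence $\{x_n\}$ shows that it is nonempty.

Let $\Phi$ be the set of bounded convex functions $\varphi$ on $C$ with $\varphi\circ G\le\varphi$. Write $q\preceq q'$ if $q(\varphi)\le q'(\varphi)$ for all $\varphi\in\Phi$. The sets $\{q\in\mathcal A:q\preceq q'\}$ are closed, so every chain in $\mathcal A$ has a lower bound. Zorn's lemma gives $p\in\mathcal A$ such that
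$$q\in\mathcal A,\ q\preceq p\quad\Longrightarrow\quad q(\varphi)=p(\varphi)\ \text{ for all }\varphi\in\Phi. \tag{3.2}$$

Put $\psi(x)=\lim_{y\to p}\|x-y\|$. Since $p(r)=0$,
$$\lim_{y\to p}\|G^kx-G^ky\|=\psi(G^kx)\qquad(k\ge0). \tag{3.3}$$
In particular $\psi\in\Phi$.

(II) *Admissible ultrafilters.* Call an ultrafilter $q$ *admissible* if
$$q\preceq p\quad\text{and}\quad q(g\circ G^k)=g(b)\quad\text{for all }g\in E^*,\ k\ge0 .$$
We do not require $q(r)=0$. The ultrafilter $p$ is admissible. We claim that every admissible $q$ satisfies
$$q(\varphi\circ G^k)=p(\varphi)\qquad(\varphi\in\Phi,\ k\ge0). \tag{3.4}$$
Let $\bar q$ be a cluster point, as $k\to\infty$, of the ultrafilters $h\mapsto q(h\circ G^k)$. Lemma 2.1 and admissibility give $\bar q\in\mathcal A$. For $\varphi\in\Phi$ and every $k$,
$$\bar q(\varphi)\le q(\varphi\circ G^k)\le q(\varphi)\le p(\varphi).$$
Thus $\bar q\preceq p$, and (3.2) turns these inequalities into equalities.

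(III) *If $q$ is admissible, so is $q*_tp$.* Convexity of the functions in $\Phi$ gives $q*_tp\preceq p$. By (3.3) and (3.4),
$$\lim_{x\to q}\lim_{y\to p}\big(\|x-y\|-\|G^kx-G^ky\|\big)=q(\psi)-q(\psi\circ G^k)=0 .$$
Apply Lemma 3.1 to $S=G^k$, take these two limits, and let $\varepsilon\to0$. We obtain
$$(q*_tp)(g\circ G^k)=(1-t)\,q(g\circ G^k)+t\,p(g\circ G^k)=g(b).$$

Consequently all the ultrafilters $p_1=p$, $p_{j+1}=p_j*_{1/(j+1)}p$ are admissible. Explicitly,
$$p_j(h)=\lim_{u_1\to p}\cdots\lim_{u_j\to p}h\Big(\frac{u_1+\dots+u_j}{j}\Big).$$

(IV) *We show that $\inf_j\delta_j=0$, where $\delta_j=p_j(\|\cdot-b\|)$.* Put
$$H_j(u_1,\dots,u_{2j})=\Big\|\frac1j\sum_{i=1}^ju_i-\frac1j\sum_{i=j+1}^{2j}u_i\Big\|,$$
and let $L_j$ be its iterated limit along $p$. Since $p$ converges weakly to $b$, weak lower semicontinuity in the last $j$ variables gives $\delta_j\le L_j$.

Assume (a), and take $\{y_n\}$ from Lemma 2.4. By weak compactness and (a), it has a subsequence $\{z_n\}$ with convergent arithmetic means. Then $H_j(z_{j+1},\dots,z_{3j})\to0$, so $L_j\to0$.

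Assume (b). The continuous convex function $\psi$ attains its minimum on $C$. If $u,v$ are minimizers, so is their midpoint. Hence $\lim_{y\to p}\Delta(u-y,v-y)=0$, and WUR gives $u=v$. As $\psi\circ G\le\psi$, the unique minimizer $f$ is fixed by $G$. Thus $\|\cdot-f\|\in\Phi$, and (3.4) gives
$$p_2(\|\cdot-f\|)=p(\|\cdot-f\|).$$
Apply Lemma 2.4 to the three functions $\|u_1-f\|$, $\|(u_1+u_2)/2-f\|$ and $\|u_1-u_2\|$. The resulting sequence satisfies $\Delta(y_n-f,y_m-f)\to0$, so it converges. Therefore $L_1=0$.

(V) *Conclusion.* For every $g\in E^*$ and every $j$, admissibility of $p_j$ yields
$$|g(Gb)-g(b)|=|g(Gb)-p_j(g\circ G)|\le\|g\|\,\delta_j .$$
By (IV), $Gb=b$, that is, $Tb=b$. ∎

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2 on $E$, $C$ and $T$, the set $F(T)$ is nonempty, closed and convex. For every $g\in E^*$ and $\varepsilon>0$ there is $K>0$ such that*
$$g(z)\le\max_{F(T)}g+\varepsilon+K\|z-Tz\|\qquad(z\in C). \tag{3.5}$$
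*In particular, $\bigcap_{\delta>0}\overline{\mathrm{co}}\{z\in C:\|z-Tz\|\le\delta\}=F(T)$.*

*Proof.* Lemma 2.1, weak compactness and Theorem 3.2 give a fixed point. Strict convexity makes the closed set $F(T)$ convex.

If $z_n$ violates (3.5) with $K=n$, then $r(z_n)\to0$. A weak subsequential limit of $\{z_n\}$ is then a fixed point at which $g\ge\max_{F(T)}g+\varepsilon$, a contradiction. The last assertion follows from (3.5) by separation. ∎

Inequality (3.5) takes the place of Bruck's theorem in the analysis of (1.5).

**Theorem 3.4.** *Let $E$ satisfy (H), let $C$ be weakly compact and convex, and let $T_1,\dots,T_N:C\to C$ be continuous pseudocontractions with $\mathcal F=\bigcap_iF(T_i)\neq\emptyset$. Then the sequence (1.5) converges weakly to $P_{\mathcal F}x$. It converges strongly if $E$ has the Kadec–Klee property, in particular in case (b).*

*Proof.* Let $R$ be given by Lemma 2.2. The sets $\mathcal F=F(R)\subset C_n$ are weakly compact and convex, so all projections are well defined, and
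$$\|x_{n+1}-x\|\le\|P_{\mathcal F}x-x\|. \tag{3.6}$$
Every point $z$ of the set whose closed convex hull is $C_n$ satisfies $\|z-Rz\|\le Dt_n$. Hence (3.5), applied to $R$, gives
$$g(x_{n+1})\le\max_{\mathcal F}g+\varepsilon+KDt_n .$$
By separation, every weak cluster point $v$ of $\{x_n\}$ lies in $\mathcal F$. By (3.6), $\|v-x\|\le\|P_{\mathcal F}x-x\|$, so $v=P_{\mathcal F}x$. Thus $x_n\rightharpoonup P_{\mathcal F}x$ and $\|x_n-x\|\to\|P_{\mathcal F}x-x\|$. The Kadec–Klee property now gives strong convergence. ∎

We turn to the Cesàro means. An orbit need not consist of approximate fixed points, so a second minimization is required.

**Theorem 3.5.** *Let $E$ satisfy (H), let $C$ be weakly compact and convex, and let $T:C\to C$ be nonexpansive. For every sequence $\{z_n\}\subset C$, all weak cluster points of $\{A_nz_n\}$ belong to $F(T)$.*

*Proof.* (I) Let $v$ be such a cluster point, and fix $g\in E^*$. Let $\mathcal I$ be the compact set of means $\mu$ with $\mu(g)=g(v)$ and $\mu(h\circ T)=\mu(h)$ for all bounded $h$. It contains a suitable cluster point of the means $h\mapsto\frac1n\sum_{k<n}h(T^kz_n)$. Choose $\mu\in\mathcal I$ that minimizes $\mu(r)$, and call the minimum $\rho$.

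(II) We prove by induction on $j\ge0$ that
$$\mu(g\circ T^kG^j)=g(v),\qquad \mu(r\circ T^kG^j)=\rho\qquad(k\ge0). \tag{3.7}$$
For any $j$, the first identity implies the second. Indeed, if $\mathrm{LIM}$ is a Banach limit, the mean $h\mapsto\mathrm{LIM}_k\,\mu(h\circ T^kG^j)$ then belongs to $\mathcal I$. So the nonincreasing sequence $\mu(r\circ T^kG^j)$ has limit at least $\rho$, while its first term is at most $\rho$.

The first identity holds for $j=0$. Assume (3.7) for $j$, and write $u=G^jz$. The function
$$z\longmapsto\|u-Tu\|-\|T^ku-T^{k+1}u\|$$
has $\mu$-mean zero. Apply Lemma 3.1 to $S=T^k$, the points $u,Tu$, and $t=\frac12$. Taking means and letting $\varepsilon\to0$ gives
$$\mu(g\circ T^kG^{j+1})=\tfrac12\mu(g\circ T^kG^j)+\tfrac12\mu(g\circ T^{k+1}G^j)=g(v).$$
This completes the induction.

(III) By (3.7) and Lemma 2.1, $\rho=\lim_j\mu(r\circ G^j)=0$. Applying $\mu$ to (3.5) gives $g(v)\le\max_{F(T)}g$. Since $g$ was arbitrary, $v\in F(T)$. ∎

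The next lemma adapts an argument of Reich [7]. The point is that the weak estimate (3.1) is enough for it.

**Lemma 3.6.** *Let $E$ be WUR with Fréchet differentiable norm, and let $C$ be bounded. Let $x_{n+1}=S_nx_n$, where the $S_n:C\to C$ are nonexpansive and all fix two distinct points $f_1,f_2$. If $g$ is the norming functional of $f_1-f_2$, then $\lim_ng(x_n)$ exists.*

*Proof.* The numbers $d_n=\|x_n-f_1\|$ decrease to a limit. Fix $t\in(0,1)$ and $\varepsilon>0$, and put $u_n=(1-t)f_1+tx_n$. For $m>n$, Lemma 3.1 with $S=S_{m-1}\cdots S_n$ gives
$$g(u_m-f_2)\le g(Su_n-f_2)+\varepsilon+K(d_n-d_m)\le\|u_n-f_2\|+\varepsilon+K(d_n-d_m).$$
The left side equals $\|f_1-f_2\|+t\,g(x_m-f_1)$. By Fréchet differentiability,
$$\|u_n-f_2\|\le\|f_1-f_2\|+t\,g(x_n-f_1)+t\,\omega(t),$$
where $\omega$ is independent of $n$ and $\omega(t)\to0$ as $t\to0$. Hence
$$\limsup_mg(x_m)\le\liminf_ng(x_n)+\omega(t)+\varepsilon/t .$$
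Let $\varepsilon\to0$, and then $t\to0$. ∎

**Theorem 3.7.** *Let $E$ satisfy (H) and have a Fréchet differentiable norm. Let $C$ be weakly compact and convex, and let $T:C\to C$ be nonexpansive.*

*(i) For each $x\in C$ there is $f\in F(T)$ such that $A_nT^mx\rightharpoonup f$ as $n\to\infty$, uniformly in $m\ge0$.*

*(ii) Every Mann sequence (1.4) converges weakly to a fixed point of $T$.*

*Proof.* (i) Let $W$ be the set of weak cluster points of all sequences $\{A_nT^{m_n}x\}$. By Theorem 3.5, $W\subset F(T)$. Suppose that $f_1,f_2\in W$ are distinct. Lemma 3.6 with $S_n=T$ gives
$$g(f_1)=\lim_ng(T^nx)=g(f_2),$$
whereas $g(f_1-f_2)=\|f_1-f_2\|$. So $W=\{f\}$ for some $f$. By weak compactness, $A_nT^{m_n}x\rightharpoonup f$ for every choice of $\{m_n\}$.

(ii) By Lemma 2.1 and Theorem 3.2, every weak subsequential limit is a fixed point. Lemma 3.6 with $S_n=(1-\alpha_n)I+\alpha_nT$ shows that there is only one. ∎

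Let $\mathcal N(E)$ be the Baire space of equivalent norms on $E$, with the metric of uniform convergence on the unit ball.

**Corollary 3.8.** *Let $E$ be separable and reflexive. The norms that are WUR, 2R and Fréchet differentiable form a residual subset of $\mathcal N(E)$. For each such norm, Theorems 3.2, 3.4 (with strong convergence), 3.5 and 3.7 hold on every bounded closed convex set.*

*Proof.* We follow the category argument of [17]. Let $\tau_0$ be a 2R norm (Lemma 2.3), and let $\{g_k\}$ be dense in the unit ball of $E^*$. The norm $\tau$ given by
$$\tau^2=\tau_0^2+\sum_k2^{-k}g_k^2$$
is both WUR and 2R. Let $U_k$ consist of the $\sigma\in\mathcal N(E)$ for which there are $j\ge k$ and $\sigma'\in\mathcal N(E)$ with
$$\sup_{\|x\|\le1}\big|\sigma(x)^2-\sigma'(x)^2-j^{-1}\tau(x)^2\big|<j^{-2}.$$
Each $U_k$ is open and dense. If $\sigma\in\bigcap_kU_k$, then for arbitrarily large $j$,
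$$\Delta_\tau(x,y)\le j\,\Delta_\sigma(x,y)+2/j\qquad(\|x\|,\|y\|\le1).$$
Thus $\Delta_\sigma\to0$ implies $\Delta_\tau\to0$ on bounded sets, and $\sigma$ is WUR and 2R.

The same argument applies to $E^*$, and $\sigma\mapsto\sigma^*$ is a homeomorphism of $\mathcal N(E)$ onto $\mathcal N(E^*)$. If $\sigma^*$ is 2R, then $\sigma$ is Fréchet differentiable by Šmulian's criterion. Intersect the two residual sets. ∎

Such norms need not be uniformly convex or satisfy Opial's condition. Take $E=L_4[0,1]\oplus_2Z$, with $Z$ separable and reflexive but not superreflexive. No equivalent norm on $E$ is uniformly convex. Opial's inequality is strictly reversed for a suitable sequence in $L_4$ [3], so it fails for all norms close to the given one.

For a classical family of spaces we obtain a characterization.

**Corollary 3.9.** *Let $M$ be an N-function, and suppose that the Orlicz space $L_M[0,1]$, with the Luxemburg norm, is reflexive. The following are equivalent, where $T$ ranges over the nonexpansive self-mappings of bounded closed convex sets.*

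*(i) $L_M$ is strictly convex.*

*(ii) For every $T$, $\bigcap_{\delta>0}\overline{\mathrm{co}}\{z:\|z-Tz\|\le\delta\}=F(T)$.*

*(iii) For every $T$ and $x$, all weak cluster points of $\{A_nx\}$ are fixed points.*

*Proof.* A reflexive and strictly convex $L_M[0,1]$ is WUR [18] and 2R [19]. So (i) implies (ii) and (iii), by Corollary 3.3 and Theorem 3.5.

If (i) fails, choose $u$ and $w\ne0$ with $\|u\|=\|u\pm w\|=1$, and let $g$ be a norming functional of $u$. On $\mathrm{co}\{u,-u,w\}$ define
$$T_\pm z=\pm g(z)u+(1-|g(z)|)w .$$
These are nonexpansive self-mappings, because $\|au+cw\|\le|a|$ whenever $|c|\le|a|$. The mapping $T_+$ fixes $\pm u$, the mapping $T_-$ interchanges them, and neither fixes $0$. So (ii) and (iii) fail. ∎

**Example 3.10.** *There is a 2R and 2-uniformly smooth norm on $\ell_2\oplus\mathbb R$ for which the conclusions of Theorems 3.2, 3.4, 3.5 and 3.7(i) all fail. Thus WUR cannot be omitted, even when both (a) and (b) hold.*

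For $a\ge0$ put
$$\theta(a,t)=\frac12\inf_{s>0,\ s\ge|t|}\Big(s^2+\frac{a^4}{s^2}\Big)=\begin{cases}a^2,&|t|\le a,\\ \frac12(t^2+a^4/t^2),&|t|>a.\end{cases}$$
This function is convex, homogeneous of degree 2 and nondecreasing in $a$. Let $|\cdot|$ be the norm of $\ell_2$, and let $Q_k$ be the projection onto the coordinates $n\ge k$. Define an equivalent norm by
$$\|(y,t)\|^2=|y|^2+\sum_{k\ge1}2^{-k}\theta(|Q_ky|,t).$$

The function $(y,t)\mapsto\theta(|y|,t)$ is $C^1$, with bounded second derivatives in each of its two regions. So the squared norm has a Lipschitz gradient, and the norm is 2-uniformly smooth.

If a bounded sequence $(y_n,t_n)$ satisfies the hypothesis of 2R, the term $|y|^2$ forces $y_n$ to converge to some $y$. Since $|Q_ky|\to0$, the function $t\mapsto\|(y,t)\|^2$ is strictly convex. Hence $\{t_n\}$ has only one cluster point, and the norm is 2R.

Let $S$ be the weighted shift $Se_n=d_ne_{n+1}$ with $d_n=(1-2^{-n-1})^{1/2}$. On $C=\{(y,t):|y|\le1,\ 0\le t\le1\}$ put
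$$T(y,t)=(Sy,|Sy|).$$
For $h=y-y'$, both $|Q_kSh|$ and $\big||Sy|-|Sy'|\big|$ are at most $|Sh|$. Therefore
$$\|T(y,t)-T(y',t')\|^2\le2|Sh|^2=|h|^2+\sum_k2^{-k}|Q_kh|^2\le\|(h,t-t')\|^2 .$$
Thus $T$ is nonexpansive, and $F(T)=\{0\}$.

With $v_n=n^{-1/2}(e_{n+1}+\dots+e_{2n})$ we have $r(v_n,1)\to0$ and $(v_n,1)\rightharpoonup(0,1)$. So (1.2) fails, and the sequence (1.5) started at $(0,1)$ stays there. Finally, with $c_n=d_1\cdots d_n\to c>0$,
$$T^n(e_1,0)=(c_ne_{n+1},c_n)\rightharpoonup(0,c)\notin F(T),$$
and the Cesàro means have the same weak limit.

**Remark 3.11.** Boundedness of $C$ is needed for (1.5) even in Hilbert space, although [1, Theorem 3.2] is stated without it. On $\ell_2\oplus_2\mathbb R$, let $T$ be the proximal mapping of
$$(y,t)\longmapsto\max\{|t|,\ \sup_n|y_n|/n\}.$$
Then $F(T)=\{0\}$. At $(\pm2ne_n,1)$ this function has a subgradient of norm $1/n$, so $r\le1/n$ there. The midpoint of these two points is $(0,1)$, and the sequence (1.5) started at $(0,1)$ never moves.

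**Remark 3.12.** Conditions (a) and (b) enter only in step (IV) of Theorem 3.2. We do not know whether WUR alone suffices. Unlike Browder's theorem, Theorem 3.2 is proved only for self-mappings, because the argument iterates $G$.

The minimality step is in the spirit of the Goebel–Karlovitz lemma on minimal invariant sets. The operation (2.1) is modelled on the convolution of types of Krivine and Maurey, and the point $f$ in step (IV) is Edelstein's asymptotic center.
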